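# Hardness of Near-Optimal Stopping and Selection in Tree-Structured Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who pays for observations must choose what to observe next and when to stop. Criteria for these choices, such as the value of information and the Same-Decision Probability (SDP), are hard to evaluate exactly. One might still hope to gather information nearly optimally whenever inference is easy. We rule this out under standard complexity assumptions. Our networks are trees with a binary hypothesis at the root, hidden interior variables, unit-cost tests at the leaves, and a fixed (large) bound on the number of states. On such trees with $N$ variables, the least expected number of tests needed to reach any fixed SDP above $1/2$ is NP-hard to approximate within any constant. Under the Exponential Time Hypothesis, it cannot be approximated in polynomial time within $N^{\kappa/\log\log N}$, for some $\kappa>0$. The underlying gap is between learning the hypothesis with certainty and doing little better than a blind guess with many more tests. The proof builds an interactive authentication protocol into the tree.

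## 1. Introduction

In diagnosis, troubleshooting and classification, a decision is usually preceded by a sequence of costly tests. Chen, Choi, and Darwiche (2014) organize this process around a *stopping criterion*, which says whether to go on testing, and a *selection criterion*, which says what to test. For both roles they propose the *Same-Decision Probability* of Darwiche and Choi (2010), the probability that the remaining tests would leave the current decision unchanged.

Their algorithm and complexity results concern the evaluation of such criteria. The purpose of a criterion, however, is to reach a reliable decision with few tests. We ask whether any efficient criterion can be guaranteed to do so, even approximately, on networks where inference is easy.

Trees with a bounded number of states are the natural place to look for a positive answer. Each edge splits such a network into two parts that interact through one small variable. This makes inference efficient, and it suggests that planning should yield to approximate dynamic programming.

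In this paper, we prove that it does not, unless P = NP. There is a fixed bound on the number of states under which, for every constant $a$, it is NP-hard to distinguish the following cases:

1. Some policy learns the hypothesis with certainty, using at most $B$ tests on average.
2. Every policy using at most $aB$ tests on average has accuracy below 51%.

Under the Exponential Time Hypothesis (ETH), $a$ can be as large as $N^{\kappa/\log\log N}$. Posteriors and the SDP are easy to compute on these networks, so a faster SDP algorithm would not help.

The main idea is that a policy can carry information between two subtrees, even when the edge between them carries very little. The network can then check, through that small edge, that the information was carried faithfully. This lets a tree enforce constraints that form an arbitrary graph.

Section 2 gives notation and reviews earlier work. Section 3 states the main theorem, and Section 4 applies it to stopping and to selection. Section 5 constructs the hard networks, Section 6 completes the proof, and Section 7 concludes. The two longer proofs are in Appendix B.

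## 2. Related Work

We first fix notation, and then review the two kinds of criteria and the techniques that we borrow.

### 2.1 Notation

A *$q$-state tree* is a Bayesian network with rational parameters in which every variable has at most $q$ states and every variable except the root has exactly one parent. We write $N$ for the number of variables. The leaves are the *tests*, and no other variable can be observed. Unless stated otherwise, each test costs 1 and the root is a uniform binary hypothesis $D$. Logarithms are in base 2.

A *policy* $\pi$ repeatedly picks an unobserved test or stops. It may use earlier outcomes and its own randomness. Its expected cost is $\operatorname{cost}(\pi)$. If $\mathbf e$ is its final evidence and $p=\Pr(D=1\mid\mathbf e)$, its *accuracy* is
$$\operatorname{acc}(\pi)=\mathbb E\max(p,1-p).$$
The policy *finds* $D$ if its accuracy is 1.

### 2.2 Stopping Criterion

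Fix a threshold $T\in(0,1]$. The decision under evidence $\mathbf e$ is 1 if $\Pr(D=1\mid\mathbf e)\ge T$, and 0 otherwise. We write $SDP(\mathbf e)$ for the probability, given $\mathbf e$, that observing all remaining tests leads to the same decision. Chen et al. (2014) suggest stopping when this is high, and show that computing it is NP-hard in Naive Bayes networks.

Requiring an SDP of 1 amounts to evaluating a Boolean function of the tests. With independent tests, Deshpande, Hellerstein, and Kletenik (2014) give a 3-approximation for linear threshold functions, and Greiner, Hayward, Jankowska, and Molloy (2006) study and-or trees.

### 2.3 Selection Criterion

For a convex reward function $R:[0,1]\to\mathbb R$, the *value of information* of a policy and the *value of perfect information* are
$$\mathcal V_R(\pi)=\mathbb E\,R(p)-R(\tfrac12),\qquad \mathcal V_R^*=\tfrac12\big(R(0)+R(1)\big)-R(\tfrac12).$$
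Negative entropy, margin and maximum expected utility are all convex rewards. Note that $\mathcal V_R^*>0$ unless $R$ is affine.

The closest earlier work is that of Krause and Guestrin (2009). They compute optimal policies for local rewards on chains whose variables can be observed. They also prove that exact observation selection is PP-hard on Naive Bayes networks and $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. For tests chosen in advance, Radovilsky and Shimony (2008) give approximation algorithms for some settings on trees, and Choi, Darwiche, and Van den Broeck (2017) optimize the expected SDP.

Known inapproximability results use richer models. The logarithmic hardness of optimal decision trees (Chakaravarthy et al., 2011) uses an unbounded number of hypotheses. The polynomial hardness of adaptive optimization (Golovin & Krause, 2011) uses a distribution that encodes a circuit. We know of no earlier hardness result of our kind, with slack in both budget and confidence, when both treewidth and the number of states are bounded.

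### 2.4 Borrowed Techniques

Authenticating a long message by repeated interactive hashing is due to Gemmell and Naor (1993). Naor, Segev, and Smith (2008) analyze it when only a short final string can be compared reliably. We use a symmetric variant in which two subtrees are the parties and the policy is the adversary between them.

We also use additive secret sharing (Benaloh & Leichter, 1988) and the simulation paradigm (Goldwasser, Micali, & Rackoff, 1989). Amplifying a gap by self-composition is standard, and Sieling (2008) applies it to decision trees. Our contribution is a reduction that realizes these tools in a tree with boundedly many states.

## 3. The Cost of a Robust Decision

Consider first a Naive Bayes network with class $D$. Suppose that some policy has accuracy 99% and never makes more than $B$ observations. Then we can reach accuracy 90% with the same budget, simply by ranking the tests by individual strength (Appendix A.1). Although exact optimization is hard in this model, a good policy is easy to find whenever an excellent one exists.

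Our main theorem shows that trees behave differently.

**Theorem 1.** *There are constants $q$, $c$ and a rational $\gamma>1$ with the following property. Given a 3-CNF formula $\varphi$ of length $n\ge2$ and an integer $d\ge1$, one can compute in time $n^{O(d)}$ a rational $B\ge1$ and a $q$-state tree with $2^d\le N\le n^{cd}$ such that:*

1. *The tests together determine $D$.*
2. *If $\varphi$ is satisfiable, some policy finds $D$ at expected cost at most $B$.*
3. *If $\varphi$ is unsatisfiable, every policy $\pi$ satisfies*
$$\operatorname{acc}(\pi)\le\frac12+\frac{\operatorname{cost}(\pi)}{2\gamma^dB}.$$

From now on, $q$ is this constant. Because it does not depend on $d$, we obtain each of the factors in Table 1 for the same class of networks.

| Factor $a(N)$ | Assumption: 3-SAT cannot be solved in time |
|---|---|
| any constant | $n^{O(1)}$ (P ≠ NP) |
| $2^{(\log N)^{1-\eta}}$, for any fixed $0<\eta<1$ | $2^{(\log n)^{O(1)}}$ |
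| $N^{\kappa/\log\log N}$, where $\kappa=(\log\gamma)/(4c)$ | $2^{O(\sqrt n\log n)}$ |

Table 1: Approximation factors and their assumptions. The last assumption follows from ETH (Impagliazzo, Paturi, & Zane, 2001).

**Lemma 1.** *For each row of Table 1 and each constant $M$, one can choose $d$ so that $\gamma^d\ge M\,a(N)$ for all large $n$, and so that $n^{O(d)}$ is within the time bound of that row.*

*Proof.* For the first row, take a large constant $d$. For the second, take $d=\lceil(\log n)^{2/\eta}\rceil$. Then $(\log N)^{1-\eta}\le(cd\log n)^{1-\eta}=o(d)$. For the third, take $d=\lceil\sqrt n\rceil$. Then $\log\log N\ge\log d\ge\frac12\log n$, so $\log N/\log\log N\le2cd$ and $a(N)\le\gamma^{d/2}$. ∎

## 4. Applying the Theorem

We now derive consequences for both kinds of criteria.

### 4.1 Limits on Stopping Criteria

Call a policy *$\theta$-robust* if it stops only when $SDP(\mathbf e)\ge\theta$. Let $OPT_\theta$ be the least expected cost of such a policy.

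**Corollary 1.** *Fix $T\in(0,1]$ and $\theta\in(\frac12,1]$. Under each assumption of Table 1, no polynomial-time algorithm approximates $OPT_\theta$ on $q$-state trees within the corresponding factor $a(N)$.*

*Proof.* In the networks of Theorem 1, the decision after all tests is $D$. Hence $SDP(\mathbf e)$ is the posterior probability that the current decision equals $D$. A policy that finds $D$ is therefore $\theta$-robust, and a $\theta$-robust policy has accuracy at least $\theta$. It follows that $OPT_\theta\le B$ if $\varphi$ is satisfiable, and $OPT_\theta\ge(2\theta-1)\gamma^dB$ otherwise. Apply Lemma 1 with $M=2/(2\theta-1)$. ∎

We next consider utility-based stopping. Suppose that a correct decision earns $U$, so that a policy has net utility $U\operatorname{acc}(\pi)-\operatorname{cost}(\pi)$. Stopping at once earns $U/2$, and free perfect information would add another $U/2$.

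**Corollary 2.** *For every fixed $\zeta\in(0,1)$, given a $q$-state tree and $U$, it is NP-hard to distinguish the following cases:*

1. *Stopping at once is optimal.*
2. *Some policy improves on stopping by at least $(1-\zeta)U/2$, net of its costs.*

*Proof.* Choose a constant $d$ with $\gamma^{-d}\le\zeta$, and set $U=2\gamma^dB$. If $\varphi$ is unsatisfiable, every policy has net utility at most $U/2$. Otherwise some policy has net utility at least $U-B\ge U-\zeta U/2$. ∎

### 4.2 Limits on Selection Criteria

We first note that accuracy controls every convex reward.

**Proposition 1.** *For every convex $R$ and every policy, $\mathcal V_R(\pi)\le(2\operatorname{acc}(\pi)-1)\,\mathcal V_R^*$.*

*Proof.* We have
$$R(p)\le R(\tfrac12)+\big(R(1)-R(0)\big)(p-\tfrac12)+\mathcal V_R^*\,|2p-1|,$$
since the right side is affine on each half of $[0,1]$ and equals $R$ at $0$, $\frac12$ and $1$. Take expectations, using $\mathbb E\,p=\frac12$. ∎

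A *selection rule* is a randomized polynomial-time algorithm that reads a network, a budget and its observations so far, and then names a test or stops.

**Corollary 3.** *Fix $\zeta\in(0,\frac12)$ and a convex reward $R$ that is not affine. Suppose that an assumption of Table 1 holds for bounded-error randomized algorithms. Then no selection rule has the following guarantee on $q$-state trees: whenever some policy reaches accuracy $1-\zeta$ within the given budget of $B'$ tests, the rule uses at most $a(N)B'$ tests and obtains value at least $\zeta\mathcal V_R^*$.*

*Proof.* Apply Lemma 1 with $M=4/\zeta^2$, and set $B'=\lceil B/\zeta\rceil\le2B/\zeta$. Run the rule, cutting it off after $a(N)B'$ tests.

If $\varphi$ is satisfiable, Markov's inequality shows that the policy of Theorem 1 finishes within $B'$ tests with probability at least $1-\zeta$. The guarantee then applies, and Proposition 1 gives the rule accuracy at least $\frac12+\frac\zeta2$. If $\varphi$ is unsatisfiable, its accuracy is at most $\frac12+a(N)/(\zeta\gamma^d)\le\frac12+\frac\zeta4$.

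We can sample the network and compute posteriors in polynomial time. Hence $O(\zeta^{-2})$ simulated runs distinguish the two cases. ∎

On the hard networks, the SDP is a posterior probability. The expected SDP and information gain of any set of tests can also be estimated by sampling, to inverse-polynomial additive error. The lower bound therefore covers every efficient rule built from such evaluations, whether myopic or not.

## 5. Constructing the Networks

We first define networks that hide their root at a known price, and show how they compose. We then build one whose price depends on the satisfiability of $\varphi$.

### 5.1 Locks

Let $\Gamma$ be a finite cyclic group, and let $X\in\Gamma$. Consider $k$ unit-cost tests that are uniformly distributed subject to having sum $X$. They form a $|\Gamma|^2$-state tree, by means of a chain whose $i$th variable holds the $i$th summand and what remains of $X$. Reading all $k$ tests reveals $X$, while the first $k-1$ requests can be answered without knowing $X$. We call this the *sum lock* of size $k$.

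**Definition 1.** *A **lock** is a tree network whose root $X$ and tests take values in $\Gamma$. Its tests have positive costs, and no prior on $X$ is specified.*

*A lock **opens at cost** $B$ if some policy always identifies $X$ and has expected cost at most $B$ given each value of $X$.*

*A **simulator** is a randomized procedure that answers requests for tests one at a time. It starts with no knowledge of $X$, but may once, while handling a request, **peek** to learn $X$. A lock **has price** $P$ if it has a simulator such that, for every policy:*

- *(S1) Given each value of $X$, the answers have the same distribution as in the lock.*
- *(S2) $P\cdot\Pr(\text{peek})\le\mathbb E\,C$, where $C$ is the cost of the requests up to and including the one that causes the peek, or of all requests if there is no peek.*

The sum lock of size $k$ opens at cost $k$ and has price $k$.

We can *substitute* a lock for a test $h$ by making $h$ the root of that lock. The variable $h$ then becomes hidden. No variable gains states in this operation.

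**Lemma 2.** *In an outer lock, substitute an inner lock for every test $h$, where $h$ has cost $w_h$.*

1. *If the outer lock opens at cost $B$ and each inner lock opens at cost $gw_h$, the result opens at cost $gB$.*
2. *If the outer lock has price $P$ and each inner lock has price $gw_h$, the result has price $gP$.*

*Proof.* For the first part, run the outer policy, and open the inner lock of each test that it requests. Given its root, an untouched inner lock is independent of everything seen so far. Each request for $h$ thus costs at most $gw_h$ in expectation.

For the second part, run a simulator for each inner lock. When the simulator for $h$ peeks, request $h$ from the outer simulator. The combined simulator peeks when the outer one does.

To check (S1), note that the policy and the inner simulators together form a policy for the outer lock. We may therefore replace the outer simulator by the outer lock. After conditioning on all its test values, we may replace the inner simulators by their locks, one at a time.

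To check (S2), end the interaction at the outer peek, if there is one. Let $A_h$ be the event that the simulator for $h$ has peeked by the end, and let $C_h$ be the cost of the requests made to it. Property (S2) of the outer lock gives
$$P\Pr(\text{peek})\le\sum_hw_h\Pr(A_h).$$
Until the simulator for $h$ peeks, the rest of the system acts on it as a randomized policy. Hence $gw_h\Pr(A_h)\le\mathbb E\,C_h$. Summing over $h$ proves the claim. ∎

### 5.2 A Hard Scoring Problem

We use the following consequence of the PCP theorem (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

**Fact 1.** *There are an even integer $\Delta$, a constant $\delta>0$, and a polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(G,t)$ as follows. The graph $G$ has $m$ vertices and maximum degree at most $\Delta$, and $t$ is an integer with $0\le t\le\Delta m/2$. If $\varphi$ is satisfiable, some cut has at least $t$ edges. Otherwise every cut has at most $t-\delta m$ edges.*

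Fix a power of two $K\ge8$ such that $\varepsilon=1/K$ satisfies $6\varepsilon\le\delta/(4\Delta)$.

A *literal* is a pair $(v,\sigma)$, where $v$ is a vertex and $\sigma\in\{0,1\}$. We join every two literals $(v,\sigma)$ and $(v',\sigma')$ with $v\ne v'$ by $\Delta$ parallel *links*. We add $m$ more if $vv'$ is an edge and $\sigma\ne\sigma'$. Let $\mathcal L$ be the set of links.

For a set $S$ of literals, let $\nu(S)$ count the vertices that it mentions, and let $L(S)$ count the links with both ends in $S$. Define
$$\alpha=3\Delta m,\qquad f(S)=\alpha\,\nu(S)+L(S),\qquad\lambda=\alpha+\tfrac{\Delta(m-1)}2+t .$$
Note that $\lambda$ is an integer with $3\Delta m\le\lambda\le4\Delta m$.

**Lemma 3.** *If $\varphi$ is satisfiable, some set $S^*$ with one literal per vertex has $\lambda m\le f(S^*)\le2\lambda m$. Otherwise every set $S$ has $f(S)\le(1-6\varepsilon)\lambda|S|$.*

*Proof.* A cut with $k\ge t$ edges gives a set with $f(S^*)=m(\lambda+k-t)$. This proves the first claim, since $k\le\Delta m/2\le\lambda$.

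For the second claim, it suffices to show $f(S)\le(\lambda-\delta m)|S|$. Each literal lies in at most $2\Delta(m-1)+\Delta m\le\alpha$ links. If $S$ contains both literals of a vertex, deleting one lowers $f$ by at most $\alpha\le\lambda-\delta m$. By induction, we may therefore assume that $S$ has $j\ge1$ literals on distinct vertices.

Let $k$ be the number of edges that this partial assignment cuts. Then $k\le t-\delta m$ and $k\le\Delta j/2$, so
$$\frac{f(S)}j=\alpha+\frac{\Delta(j-1)}2+k+(m-j)\frac kj\le\alpha+\frac{\Delta(m-1)}2+t-\delta m=\lambda-\delta m.\qquad∎$$

### 5.3 A Lock for the Scoring Problem

We want a lock in which examining a set $S$ of literals finds a cheap way to $X$ with probability roughly proportional to $f(S)$. The term $\alpha\nu(S)$ is easy to arrange, as it is a sum over vertices. The difficulty is $L(S)$, because the links form a dense graph.

To reward a link, we place an additive share of $X$ below each of its ends. Only a constant number of share pairs can pass through a $q$-state variable, so many links must use the same pair. We must then keep a policy from combining shares of unrelated links. For this purpose, the pair that a link uses depends on random challenges, which must be bought at both ends.

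#### 5.3.1 Parameters and Coins

Let $\Gamma=\mathbb Z_{2K}$. Fix a power of two $\beta\ge K$ such that
$$\sum_{b\ge\beta}7b^62^{-b}\le\varepsilon^2. \tag{1}$$
Neither $\Gamma$ nor $\beta$ depends on $\varphi$. Set
$$P=2\lambda mK^2,\qquad\rho=(1-2\varepsilon)/P .$$

The lock uses the following *coins*, which are mutually independent and independent of $X$:

- for each vertex $v$, a *flag* $F_v\in\{0,1\}$ that is 1 with probability $\alpha\rho$;
- for each literal $u$, a uniform *color* $Y_u\in\mathbb Z_K$;
- for each link $\ell$, a bit $Z_\ell$ that is 1 with probability $K\rho$;
- the fair bits of the challenge trees defined below.

Write $u_0(\ell)$ and $u_1(\ell)$ for the ends of $\ell$. The link is *live* if its ends have the same color and $Z_\ell=1$. This has probability $\rho$.

#### 5.3.2 Messages and Records

Let $b_0$ be the least power of two with $b_0\ge\beta$ and $2^{b_0}\ge K|\mathcal L|$. Put $b_j=b_0/2^j$, and define $r$ by $b_{r-1}=\beta$. A *message of level $j$*, for $0\le j\le r$, is a string of $8b_j$ bits. Messages of level $r$ thus have the constant length $4\beta$. Give each pair $(\ell,y)$ of a link and a color its own message of level 0, called its *name*.

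For $j<r$, we read a message $a$ of level $j$ as a polynomial of degree at most 7 over the field with $2^{b_j}$ elements. For field elements $i_0$ and $i_1$, the *digest*
$$\big(i_0,\ i_1,\ a(i_0),\ a(i_1)\big)$$
is a message of level $j+1$.

A *record of level $j$* is a tuple $(s;a_0,\dots,a_j)$, where $s\in\{0,1\}$ is a *side*, $a_0$ is a name, and each later message is a digest of the preceding one.

Every record of level $j<r$ has its own *challenge tree*. This is a complete binary tree with $b_j$ layers and a fair bit at each node. Starting at the top and following the bits gives a uniform string of $b_j$ bits, the *challenge* of the record.

We define *valid* records inductively:

- If $a_0$ names $(\ell,y)$, then $(s;a_0)$ is valid if $Y_{u_s(\ell)}=y$ and, in the case $s=0$, also $Z_\ell=1$.
- The record $(s;a_0,\dots,a_{j+1})$ is valid if $(s;a_0,\dots,a_j)$ is valid and its challenge equals the entry $i_s$ of $a_{j+1}$.

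Each side therefore checks only its own challenges.

#### 5.3.3 Tests

For each message $a$ of level $r$, let $W_a\in\Gamma$ be an independent uniform *pad*. The tests are listed in Table 2, where bits and flag–color pairs are encoded as elements of $\Gamma$.

| Test | One for each | Value shown | Cost |
|---|---|---|---|
| direct | (single test) | $X$ | $P$ |
| literal | literal $u=(v,\sigma)$ | $(F_v,Y_u)$ | $(1-6\varepsilon)\lambda$ |
| link | link $\ell$ | $Z_\ell$ | $1$ |
| bit | node of a level-$j$ challenge tree | its fair bit | $P/b_j^3$ |
| prize | vertex $v$ | $X$ if $F_v=1$, else $0$ | $\varepsilon P/4$ |
| share | record $(s;a_0,\dots,a_r)$ | $W_{a_r}+sX$ if valid, else $0$ | $\varepsilon P/4$ |

Table 2: The tests of the lock $\mathcal N_\varphi$.

### 5.4 Complexity Analysis

**Proposition 2.** *The tests of Table 2 are the leaves of a tree with root $X$ and at most $q=|\Gamma|^{2^{4\beta}+2}$ states per variable. The tree can be built in time polynomial in $n$.*

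*Proof.* Call $(X,(W_a)_a)$ the *payload*. It has $q/|\Gamma|$ possible values. Each interior variable will hold a payload and at most $|\Gamma|$ local states.

The root has two children: the direct test, and a variable that draws the pads and holds the payload. For each vertex $v$, the latter has a child that copies the payload and draws $F_v$. The children of this variable are the prize test and, for each literal $u$ of $v$, a variable that copies its parent and draws $Y_u$.

Below the variable for $u$ we place its literal test. For each $\ell$ and $s$ with $u_s(\ell)=u$, we also place a variable that copies the payload and $Y_u$. If $s=0$, this variable draws $Z_\ell$ and has the link test as a child. Below it we attach, for every color $y$, the challenge tree of the record $(s;a_0)$ in which $a_0$ names $(\ell,y)$. The top of that tree receives the payload if the record is valid, and the all-zero payload otherwise. Its parent's state determines which case holds.

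Each node of a challenge tree draws its bit and shows it in a bit test. It passes its payload along the branch that the bit selects, and the zero payload along the other. At the exit labeled $i$ we attach all one-step extensions of the record whose new digest has $i_s=i$. An extension is represented by its challenge tree or, at level $r$, by its share test.

By induction, valid records receive the true payload and invalid ones receive zero. Each share test can therefore compute its value from its parent.

There are at most $2K|\mathcal L|(r+1)2^{4b_0}$ records, and each challenge tree has fewer than $2^{b_0}$ nodes. Both $|\mathcal L|$ and $2^{b_0}$ are polynomial in $n$. In particular, the finite fields can be found by exhaustive search. ∎

## 6. The Complexity of Information Gathering

The lock $\mathcal N_\varphi$ has the following two properties, which are proved in Appendix B.

**Theorem 2.** *If $\varphi$ is satisfiable, $\mathcal N_\varphi$ opens at cost $(1-\varepsilon^3/2)P$.*

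**Theorem 3.** *If $\varphi$ is unsatisfiable, $\mathcal N_\varphi$ has price $P$.*

*Proof of Theorem 1.* Let $\gamma=(1-\varepsilon^3/2)^{-1}$. Multiply all costs by $Kb_0^3$, which makes them polynomially bounded integers, and put $P_1=Kb_0^3P$. For each test of cost $w$, substitute the sum lock of size $w$. By Lemma 2, the resulting unit-cost lock $\mathcal N_1$ opens at cost $P_1/\gamma$ if $\varphi$ is satisfiable, and has price $P_1$ otherwise. It has at least two tests and at most $n^c$ variables, for a constant $c$.

Obtain $\mathcal N_d$ by substituting $\mathcal N_{d-1}$ for every test of $\mathcal N_1$. This is a $q$-state tree with $2^d\le N\le n^{cd}$. Its tests determine its root, by induction through the direct tests. Set $B=(P_1/\gamma)^d$. By Lemma 2, $\mathcal N_d$ opens at cost $B$ in the satisfiable case, and has price $\gamma^dB$ in the unsatisfiable case.

Finally, restrict the root to $\{0,1\}$, give it the uniform prior, and call it $D$. Parts 1 and 2 follow. For part 3, run a policy against the simulator. The event of a peek is independent of $D$, and when there is no peek, so is the whole interaction. Hence
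$$\operatorname{acc}(\pi)\le\tfrac12+\tfrac12\Pr(\text{peek})\le\frac12+\frac{\operatorname{cost}(\pi)}{2\gamma^dB}.\qquad∎$$

## 7. Conclusion

We have shown that efficient inference does not bring efficient near-optimal information gathering, unless P = NP. This holds on trees with boundedly many states, a single binary hypothesis and unit costs. It applies to SDP-based stopping, to utility-based stopping, and to selection under convex rewards. A constant-factor guarantee for any such criterion must therefore assume more than bounded treewidth and bounded cardinality.

Our bound $q$ is very large, and the construction uses hidden variables. The proof does not cover trees of binary variables, and-or trees, or hidden Markov models with a fixed number of states. We also do not give an algorithm matching the factor $N^{\kappa/\log\log N}$.

## Appendix A. Miscellaneous Topics

### A.1 Naive Bayes Networks

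We justify the example in Section 3 with the classical Bhattacharyya bounds (Kailath, 1967). Define the *affinity* of a test, or of a deterministic policy, as
$$A=\sum_o\sqrt{\Pr(o\mid D=0)\Pr(o\mid D=1)}\le1,$$
where $o$ ranges over its outcomes. Since $A/2=\mathbb E\sqrt{p(1-p)}$, the error probability $\mathrm{err}=1-\operatorname{acc}$ satisfies $\mathrm{err}\le A/2\le\sqrt{\mathrm{err}}$.

In a Naive Bayes network, induction on the decision tree shows that a policy using at most $B$ tests has affinity at least the product of the $B$ smallest test affinities. Observing those $B$ tests attains this product. Their error is therefore at most the square root of the optimal error.

### A.2 Binary Variables

Corollaries 1–3 also hold for networks of binary variables with treewidth less than $2\lceil\log q\rceil$. Encode each variable other than $D$ by $\lceil\log q\rceil$ bits. Let each bit depend on the parent's bits and on the earlier bits of the same variable, and let the bits of the tests be observable at unit cost.

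A policy for the new network can be run on the old one at no greater cost. Conversely, an old policy can be run at $\lceil\log q\rceil$ times its cost. Lemma 1 absorbs this constant.

## Appendix B. Proofs

*Proof of Theorem 2.* Take $S^*$ from Lemma 3, and write $f=f(S^*)$. The policy observes the $m$ literal tests of $S^*$. It then observes $Z_\ell$ for every link inside $S^*$ whose ends have the same color. The expected cost of this search is at most
$$(1-6\varepsilon)\lambda m+L(S^*)/K\le(1-5\varepsilon)f .$$
The policy then identifies $X$ in one of three ways.

1. If some flag is 1, it observes the corresponding prize test.
2. Otherwise, if it has found a live link $\ell$ with color $y$, it lets $a_0$ be the name of $(\ell,y)$. For $j=0,\dots,r-1$, it reads the challenges $i_0$ of $(0;a_0,\dots,a_j)$ and $i_1$ of $(1;a_0,\dots,a_j)$, and lets $a_{j+1}$ be the corresponding digest of $a_j$. Both final records are valid, so their share tests show $W_{a_r}$ and $W_{a_r}+X$.
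3. Otherwise, it observes the direct test.

The first case costs $\varepsilon P/4$. The second costs
$$\frac{\varepsilon P}2+2\sum_{j<r}\frac P{b_j^2}\le\frac{\varepsilon P}2+\frac{8P}{3\beta^2}\le\varepsilon P .$$

Let $\omega$ be the probability that one of the first two cases occurs. Given the colors, the observed flags and link bits are independent. Let $\mu$ be the sum of their probabilities of being 1. Then $\mathbb E\mu=\rho f$, and always $\mu\le K\rho f\le2K\lambda m/P=\varepsilon$. Therefore
$$\omega\ge\mathbb E\,[1-e^{-\mu}]\ge(1-\varepsilon)\rho f .$$
For each value of $X$, the total expected cost is at most
$$\begin{aligned}(1-5\varepsilon)f+P-(1-\varepsilon)\omega P&\le P+(1-5\varepsilon)f-(1-\varepsilon)^2(1-2\varepsilon)f\\&\le P-\varepsilon f\\&\le P-\varepsilon\lambda m=(1-\varepsilon^3/2)P.\qquad∎\end{aligned}$$

*Proof of Theorem 3.* We define a simulator, show that a peek implies one of four events, and bound their probabilities.

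**The simulator.** It draws all coins in advance, but consults only those that have been *exposed*. Exposing a literal $u=(v,\sigma)$ means exposing $F_v$ and $Y_u$. Requests expose coins as follows:

- A literal test exposes its literal, and a link test exposes $Z_\ell$.
- A bit test exposes its entire challenge tree.
- The prize test of $v$ exposes the literal $(v,0)$.
- The share test of $(s;a_0,\dots,a_r)$, where $a_0$ names $(\ell,y)$, exposes the literal $u_s(\ell)$, the bit $Z_\ell$, and the challenge trees of the records $(s;a_0,\dots,a_j)$ for all $j<r$.

The exposed coins determine every answer, except for the direct test, a prize test whose flag is 1, and a valid share test. In the first two cases the simulator peeks and returns $X$.

Consider a valid share test with side $s$ and last message $a$. If a value has already been returned for $(s,a)$, the simulator repeats it. If no value has been returned for either $(0,a)$ or $(1,a)$, it returns a fresh uniform element of $\Gamma$. Otherwise it peeks, and returns the value that makes the side-1 share minus the side-0 share equal to $X$. After a peek it follows the same rules, using the value that it has learned.

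Given the coins and $X$, the pairs $(W_a,W_a+X)$ are independent and each coordinate is uniform. The simulator draws each pair when it is first needed, so (S1) holds.

For (S2), end the interaction at the peek, if there is one. Before each request, the unexposed coins still have their prior distribution, given all earlier requests, answers and exposed coins. Moreover, the request alone determines which coins it exposes. Let $C'$ be the total cost of the requests other than the direct test.

**Four events.** Call a link *inspected* once $Z_\ell$ is exposed or both of its ends are exposed. A request causes a *collision* if it exposes, for the first time, the challenge tree of a record with last message $a$ and challenge $i$ such that
$$a\ne a'\quad\text{and}\quad a(i)=a'(i),$$
where $a'$ is the last message of some record of the same level whose tree was exposed earlier. Consider these events:

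- $E_1$: the direct test is requested.
- $E_2$: $C'>P/\varepsilon$.
- $E_3$: an exposed flag is 1, or an inspected link is live.
- $E_4$: a request causes a collision while the running total of $C'$, including that request, is at most $P/\varepsilon$.

Suppose that the simulator peeks and that neither $E_1$ nor $E_2$ occurs. If a prize test caused the peek, then $E_3$ occurs. Otherwise the policy has requested the share tests of valid records $(0;a_0,\dots,a_r)$ and $(1;a_0',\dots,a_r')$ with $a_r=a_r'$.

If $a_0=a_0'$, the link that they name is live and inspected, so $E_3$ occurs. If $a_0\ne a_0'$, choose $j$ with $a_j\ne a_j'$ and $a_{j+1}=a_{j+1}'$. By validity, the first two entries of this common digest are the challenges of the two level-$j$ prefixes. The polynomials $a_j$ and $a_j'$ therefore agree at both challenges. A request exposes at most one tree per level, so the two trees were first exposed by different requests. The later one caused a collision, and $E_4$ occurs.

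**The probability of $E_2$.** Markov's inequality gives $\Pr(E_2)\le\varepsilon\,\mathbb EC'/P$.

**The probability of $E_3$.** A newly exposed flag is 1 with conditional probability $\alpha\rho$. Just before a link becomes inspected, its bit and at least one of its two colors are unexposed. It is therefore live with conditional probability $K\rho/K=\rho$.

Let $S$ be the final set of exposed literals, and let $z$ be the number of exposed link bits. At most $L(S)+z$ links are inspected. Summing over requests and using Lemma 3,
$$\Pr(E_3)\le\rho\,\mathbb E\big[f(S)+z\big]\le\rho\,\mathbb E\big[(1-6\varepsilon)\lambda|S|+z\big].$$
Every request costs at least $(1-6\varepsilon)\lambda$ for each literal that it exposes, plus 1 for each link bit. For prize and share tests this holds because $\varepsilon P/4=\lambda mK/2\ge\lambda+1$. Hence
$$\Pr(E_3)\le(1-2\varepsilon)\,\mathbb EC'/P .$$

**The probability of $E_4$.** A request that exposes a tree of level $j$ costs at least $P/b_j^3$. This includes share tests, because $b_j^3\ge4/\varepsilon$. The expected number of trees exposed at level $j$ is thus at most $b_j^3\,\mathbb EC'/P$. While the running total is at most $P/\varepsilon$, at most $b_j^3/\varepsilon$ of them have been exposed.

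A newly exposed challenge is uniform on a field of size $2^{b_j}$, given the past. Two distinct polynomials of degree at most 7 agree on at most 7 points. By a union bound and (1),
$$\Pr(E_4)\le\sum_{j<r}\frac{b_j^3\,\mathbb EC'}P\cdot\frac{b_j^3}\varepsilon\cdot\frac7{2^{b_j}}\le\frac{\varepsilon\,\mathbb EC'}P .$$

Adding the bounds, we obtain
$$P\Pr(\text{peek})\le P\Pr(E_1)+\mathbb EC'=\mathbb EC,$$
which is (S2). ∎
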